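# Analyzing Non-Obvious Manipulability Beyond Ordered Weighted Average for Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of one facility on $[0,1]$ for $n\ge2$ agents whose costs are their distances to it. Yoshida, Kimura, Todo and Yokoo determined which ordered weighted averages (OWAs) are not obviously manipulable (NOM). We solve a more general problem. Take any two mechanisms $a\le b$ that are anonymous, Pareto efficient, and commute with shifting and scaling. We prove that some NOM mechanism lies between them if and only if two explicit quadratic inequalities hold. The earlier theorem is the case in which $a$ and $b$ are the same OWA. Our result yields the optimal approximation ratio of deterministic NOM mechanisms for every $L_k$ objective with $1<k\le\infty$. For the maximum cost this ratio is $\sqrt5-1$, whereas deterministic strategy-proof mechanisms and NOM OWAs cannot beat $2$. For $n\ge3$ and under proportional fairness, the optimal deterministic NOM ratio for the social cost is $3(n-1)/(n+1)$, against $n-1$ under strategy-proofness.

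## 1 Introduction

**Table 1.** Best ratios of deterministic mechanisms on $[0,1]$ for $n\ge3$. SP is strategy-proofness and PF is proportional fairness. The starred entry is the worst case over $n$ on the real line [7].

| Objective | SP | NOM, OWAs only | NOM, all mechanisms |
|---|---|---|---|
| Maximum cost | $2$ | $2$ | $\sqrt5-1$ (Theorem 7) |
| $L_2$ cost | $\sqrt2^{\,*}$ | at least $1+\frac1{2n}$ | $1+\frac1{18n}+O(n^{-2})$ (Theorem 7) |
| Social cost, with PF | $n-1$ | none exists | $\frac{3(n-1)}{n+1}$ (Theorem 10) |
| Maximum cost, with PF | $2$ | none exists | $2-\frac2n$ (Theorem 11) |

A group that makes a joint decision must usually rely on what its members say about their own preferences. Mechanism design asks how good the decision can be when members may lie. Facility location is a basic test case: agents report points on a segment, one facility is built, and everyone wants it nearby.

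Strategy-proofness is costly here. A deterministic strategy-proof mechanism can be forced to double the optimal maximum cost [4], and it can lose a factor $n-1$ in social cost if it must also be proportionally fair. Troyan and Morrill [5] proposed a milder requirement, non-obvious manipulability (NOM). It forbids only those lies that improve an agent's best case or worst case.

Yoshida et al. [1] applied NOM to Yager's ordered weighted averages [2], which give weight $w_j$ to the $j$-th smallest report. Their main theorem says that an OWA satisfies NOM exactly when it is an order statistic or has $w_1=w_n=0$. Equivalently, $w_1,w_n\in\{0,1\}$. This excludes the center and the standard average, which are optimal for the maximum cost and the $L_2$ cost. It leaves open how closely a NOM mechanism, OWA or not, can follow such rules.

We make three contributions, whose numerical consequences appear in Table 1. The first is Theorem 5. Suppose the acceptable locations at each profile $x$ form an interval $[a(x),b(x)]$, where $a$ and $b$ are anonymous, Pareto efficient, and commute with shifting and scaling. We show that four numbers decide whether a NOM mechanism can always choose an acceptable location. The negative direction covers every deterministic mechanism, and the positive direction is an explicit construction.

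The second is the exact cost of NOM in approximation. For deterministic mechanisms we give a criterion for every symmetric norm objective and a one-variable formula for $L_k$, $1<k\le\infty$. For the maximum cost the answer is $\sqrt5-1\approx1.236$, and randomization cannot bring it below $4-2\sqrt2\approx1.172$.

The third concerns fairness for $n\ge3$. We find the optimal ratios of deterministic mechanisms that satisfy NOM and proportional fairness, for both the social cost and the maximum cost. One such mechanism has ratio below $3$ for all symmetric norms at once.

Sections 2 and 3 present earlier work and the model. Section 4 gives tests for NOM. Section 5 proves the main theorem, and Section 6 derives the approximation ratios. Section 7 adds fairness, and Section 8 discusses limitations and open questions.

## 2 Literature Review

OWAs originate with Yager [2]. The closest work to ours is that of Yoshida et al. [1], who also showed that no OWA satisfies both NOM and individual fair share. Their impossibility proof lets an agent near $0$ report $0$. That deviation is the first step of our lower bounds, and the tight bound in Theorem 5 comes from continuing it into an infinite chain.

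Strategy-proof location goes back to Moulin [3]. For the maximum cost, Procaccia and Tennenholtz [4] proved that the optimal strategy-proof ratios are $2$ (deterministic) and $3/2$ (randomized). Feigenbaum et al. [7] obtained the deterministic ratio $2^{1-1/k}$ for $L_k$ on the line. Gruszecki and Anshelevich [14] relax strategy-proofness differently, by bounding the number of liars.

In voting, Aziz and Lam [8] observed that NOM holds when no agent can veto an outcome. Arribillaga and Bonifacio [9] characterized the onto tops-only NOM rules for finitely many alternatives and unrestricted preferences, and they also studied single-peaked allotment [10]. Group and worst-case variants appear in [11, 12]. Like [9], we reason with option sets, a tool due to Barberà and Peleg [13]. We know of no earlier tight approximation bounds for NOM facility location.

The fairness notions we use come from Aziz et al. [6]. Strengthening a result of Freeman et al. [15], they showed that the uniform phantom mechanism is the only strategy-proof and proportionally fair one. So it is already known that NOM and proportional fairness are compatible. Our contribution is the optimal approximation under the two together.

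## 3 Model

Let $A=[0,1]$ and $N=\{1,\dots,n\}$ with $n\ge2$. An agent located at $v$ has cost $|v-y|$ for a facility at $y$. A *mechanism* is any map $f:A^n\to A$. Only Proposition 8 concerns randomized mechanisms.

For a profile $x$, let $x_{(1)}\le\dots\le x_{(n)}$ be its sorted entries, and put
$$x^-=x_{(1)},\qquad x^+=x_{(n)},\qquad \Delta=x^+-x^-,\qquad M(x)=x_{(\lceil n/2\rceil)}.$$
We write $\operatorname{med}$ for the median of three numbers, $e=(0,1,\dots,1)$, $e'=(0,\dots,0,1)$ and $m=1-1/n$.

A mechanism is *anonymous* if it is invariant under permutations of the reports, and *monotone* if it is nondecreasing in each report. It is *unanimous* if $f(z,\dots,z)=z$ for all $z$, and *Pareto efficient* (PE) if $x^-\le f(x)\le x^+$ for all $x$. It is *affine* if $f(\lambda x+\tau\mathbf 1)=\lambda f(x)+\tau$ whenever $\lambda>0$ and both profiles lie in $A^n$.

For nonnegative weights summing to one, $\mathrm{OWA}_w(x)=\sum_jw_jx_{(j)}$ has all these properties. Equal weights give the standard average $\mathrm{SA}$.

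**Definition 1 (Window).** A *window* is a pair $(a,b)$ of anonymous, PE, affine mechanisms with $a\le b$. Let $X^\circ=\{x:x^-=0,\ x^+=1\}$. The *parameters* of the window are
$$\alpha=1-\inf_{X^\circ}a,\qquad \alpha'=1-\inf_{X^\circ}b,\qquad \beta=\sup_{X^\circ}b,\qquad \beta'=\sup_{X^\circ}a.$$

These satisfy $0\le\alpha'\le\alpha\le1$, $0\le\beta'\le\beta\le1$ and $\alpha+\beta\ge1$. Every profile has the form $x^-\mathbf 1+\Delta\hat x$ with $\hat x\in X^\circ$. Hence
$$x^+-\alpha\Delta\le a(x)\le x^-+\beta'\Delta,\qquad x^+-\alpha'\Delta\le b(x)\le x^-+\beta\Delta. \tag{1}$$

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. It defines the objective $C(x,y)=\|x-y\mathbf 1\|$. This is convex in $y$ and attains its minimum $\mathrm{OPT}(x)$ in $[x^-,x^+]$. The $L_1$ and $L_\infty$ norms give the *social cost* and the *maximum cost*. A mechanism *has ratio* $\rho$ if $C(x,f(x))\le\rho\,\mathrm{OPT}(x)$ for all $x$.

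### 3.1 Incentive Properties

A mechanism is *strategy-proof* (SP) if $|v-f(v,x_{-i})|\le|v-f(z,x_{-i})|$ for all $i,v,z,x_{-i}$.

**Definition 2 (NOM [5]).** A mechanism satisfies NOM if, for all $i\in N$ and $v,z\in A$,
$$\inf_{x_{-i}}|v-f(v,x_{-i})|\le\inf_{x_{-i}}|v-f(z,x_{-i})|, \tag{NOM-B}$$
$$\sup_{x_{-i}}|v-f(v,x_{-i})|\le\sup_{x_{-i}}|v-f(z,x_{-i})|. \tag{NOM-W}$$

For continuous mechanisms the extrema are attained, and this is the definition in [1]. Unanimity implies NOM-B, because the left side is then zero.

Let $l_i(z)$ and $r_i(z)$ be the infimum and supremum of the *option set* $\{f(z,x_{-i}):x_{-i}\in A^{n-1}\}$. Put $c_i=(l_i+r_i)/2$ and $\delta_i=(r_i-l_i)/2$. The worst-case cost of agent $i$ at $v$ who reports $z$ is
$$K_i(v,z)=\max\{v-l_i(z),\ r_i(z)-v\}=\delta_i(z)+|v-c_i(z)|.$$
With $W_i(v)=K_i(v,v)$, NOM-W says that $W_i(v)\le K_i(v,z)$ for all $i,v,z$.

### 3.2 Fairness Properties

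**Definition 3 (IFS and PF [6]).** A mechanism satisfies *individual fair share* (IFS) if $|x_i-f(x)|\le m$ for all $x$ and $i$. It satisfies *proportional fairness* (PF) if, for all $x$ and $i\in S\subseteq N$,
$$|x_i-f(x)|\le1-\frac{|S|}n+\max_{j\in S}x_j-\min_{j\in S}x_j.$$

Singletons $S$ show that PF implies IFS, and $S=N$ shows that it implies PE.

## 4 Warm-Up: Testing Non-Obvious Manipulability

We start with a test that applies to every mechanism. In the proofs of this section we fix $i$ and drop the index.

**Proposition 1.** *A mechanism satisfies NOM-W if and only if, for every $i$, the function $W_i$ is $1$-Lipschitz and $W_i(c_i(z))=\delta_i(z)$ for all $z$.*

*Proof.* For the if direction, $W(v)\le W(c(z))+|v-c(z)|=K(v,z)$.

For the only-if direction, $W=\min_zK(\cdot,z)$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. This gives $W(c(z))\ge W(z)-|z-c(z)|=\delta(z)$. Also $W(c(z))\le K(c(z),z)=\delta(z)$. ∎

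Under mild regularity, the test says that the end of the option set farther from the report must not move.

**Proposition 2.** *Let $f$ be unanimous, with all $l_i,r_i$ continuous and nondecreasing. Then $f$ satisfies NOM if and only if, for every $i$, the function $r_i$ is constant on each interval where $c_i(z)>z$, and $l_i$ is constant on each interval where $c_i(z)<z$.*

*Proof.* For the if direction, fix $v$. By symmetry assume $c(v)\ge v$, so $W(v)=r(v)-v$. Let $z_0$ be the least point of $[0,v]$ such that $c(\tau)>\tau$ on $(z_0,v]$. Then $r(z_0)=r(v)$.

A report $z\ge z_0$ has $r(z)\ge r(v)$, so $K(v,z)\ge W(v)$. If $z<z_0$, then $z_0>0$, and continuity gives $c(z_0)=z_0$. Therefore
$$K(v,z)\ge z_0-l(z_0)=r(z_0)-z_0\ge W(v).$$

For the only-if direction, suppose $c(z)>z$ throughout an interval $I$, and let $z\in I$. By Proposition 1, the $1$-Lipschitz function $W$ drops by exactly $c(z)-z$ between $z$ and $c(z)$. So $v+W(v)$ is constant on $[z,c(z)]$. On $I$ we have $v+W(v)=r(v)$. Thus $r$ is constant just to the right of each point of $I$, and by continuity it is constant on $I$. The claim for $l$ is symmetric. ∎

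## 5 Not-Obviously-Manipulable Mechanisms in a Window

Our constructions first choose the ends of the option sets and then make a mechanism respect them.

**Definition 4 (Frame and capping).** A *frame* is a pair of continuous nondecreasing maps $l,r:A\to A$ with $l(z)\le z\le r(z)$ and $l(1)\le r(0)$, such that for some $s\le t$ in $A$:

- on $[0,s]$, $r$ is constant and $l(z)+r(z)\ge2z$;
- on $[s,t]$, $l(z)+r(z)=2z$;
- on $[t,1]$, $l$ is constant and $l(z)+r(z)\le2z$.

The *capping* of a mechanism $g$ by the frame is
$$f(x)=\operatorname{med}\big(l(x^+),\ g(x),\ r(x^-)\big).$$

Capping preserves anonymity, continuity and monotonicity. The caps resemble Moulin's phantom voters [3], except that they move with the extreme reports.

**Lemma 3.** *Let $(l,r)$ be a frame and $g$ a PE mechanism such that, for all $i$ and $z$,*
$$\sup\{g(x):x_i=x^-=z\}\ge r(z),\qquad\inf\{g(x):x_i=x^+=z\}\le l(z). \tag{2}$$
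*Then the capping $f$ of $g$ satisfies PE and NOM.*

*Proof.* We have $l(x^+)\le l(1)\le r(0)\le r(x^-)$, so $f(x)$ is the point of $[l(x^+),r(x^-)]$ nearest to $g(x)$. If $f(x)<g(x)$, then $f(x)=r(x^-)\ge x^-$. If $f(x)>g(x)$, then $f(x)=l(x^+)\le x^+$. Hence $f$ is PE.

Monotonicity of the frame gives $l(x_i)\le f(x)\le r(x_i)$. When $x_i=x^-=z$, we also have $f(x)\ge\min\{g(x),r(z)\}$. By (2), $r_i=r$, and symmetrically $l_i=l$. Proposition 2 now gives NOM. ∎

**Lemma 4.** *Let $\alpha,\beta\in[0,1]$ with $\alpha+\beta\ge1$. Put $s=\frac\beta{1+\alpha}$ and $t=1-\frac\alpha{1+\beta}$. Define*
$$(l(z),r(z))=\begin{cases}\big((1-\alpha)z,\ \beta\big)&z\le s,\\ \big(1-\alpha,\ z+\beta(1-z)\big)&z\ge t,\end{cases}$$
*and interpolate linearly on $[s,t]$. This is a frame, denoted $F_{\alpha,\beta}$. For all $z$:*

1. *$l(z)\ge(1-\alpha)z$ and $r(z)\le z+\beta(1-z)$;*
2. *$r(z)\ge z+\beta'(1-z)$ whenever $0\le\beta'\le\beta$ and $\beta'(1+\alpha-\beta)\le\alpha\beta$;*
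3. *$l(z)\le(1-\alpha')z$ whenever $0\le\alpha'\le\alpha$ and $\alpha'(1+\beta-\alpha)\le\alpha\beta$.*

*Proof.* The inequality $s\le t$ is equivalent to $\alpha^2-\alpha\beta+\beta^2\le1$, which holds because the left side is at most $\max\{\alpha,\beta\}^2$. Equality requires $(\alpha,\beta)\in\{(1,0),(0,1),(1,1)\}$, and in these cases the two formulas agree at $s=t$.

Both functions are continuous. They are nondecreasing because $l(s)\le l(t)$ and $r(s)\le r(t)$. Also $l(1)=1-\alpha\le\beta=r(0)$. The quantity $l(z)+r(z)-2z$ equals $(1+\alpha)(s-z)$ on $[0,s]$ and $(1+\beta)(t-z)$ on $[t,1]$, so it vanishes on $[s,t]$.

By piecewise linearity, items 1–3 need only be checked at $0,s,t,1$. Item 1 is immediate there. Item 2 holds at $0,t,1$ because $\beta'\le\beta$. At $s$ it reads $\beta'(1-s)\le\beta-s$, which is the hypothesis divided by $1+\alpha$. Item 3 is symmetric. Taking $\alpha'=\beta'=0$ gives $l(z)\le z\le r(z)$. ∎

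We can now state the main result.

**Theorem 5.** *Let $(a,b)$ be a window with parameters $\alpha,\alpha',\beta,\beta'$. A NOM mechanism $f$ with $a\le f\le b$ exists if and only if*
$$\beta'(1+\alpha-\beta)\le\alpha\beta\qquad\text{and}\qquad\alpha'(1+\beta-\alpha)\le\alpha\beta. \tag{3}$$
*In that case $f$ can be chosen anonymous. If moreover $n\ge3$, $b(e)=\beta$ and $a(e')=1-\alpha$, one can take the capping of $\operatorname{med}(a,M,b)$ by $F_{\alpha,\beta}$. This mechanism is continuous if $a$ and $b$ are, and monotone if $a$ and $b$ are.*

*Proof.* For the if direction, let $(l,r)=F_{\alpha,\beta}$. Suppose $a\le g\le b$, and let $f$ be the capping of $g$. If $f(x)<g(x)$, then Lemma 4(2) and (1) give
$$b(x)>f(x)=r(x^-)\ge x^-+\beta'(1-x^-)\ge x^-+\beta'\Delta\ge a(x).$$
The case $f(x)>g(x)$ is symmetric, so $a\le f\le b$. By Lemma 3, it remains to find an anonymous $g$ between $a$ and $b$ that satisfies (2).

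Under the additional hypotheses, take $g=\operatorname{med}(a,M,b)$. If agent $i$ reports $z$ and all others report $1$, then $M=1$ because $n\ge3$. Hence $g=b=z+\beta(1-z)\ge r(z)$. If all others report $0$, then $M=0$ and $g=a=(1-\alpha)z\le l(z)$.

In general, let $g(x)=b(x)$ when $\Delta$ is rational, and $g(x)=a(x)$ otherwise. For $z<1$, consider the profiles $x=z\mathbf 1+\Delta\hat x$ with rational $\Delta\in(0,1-z]$, $\hat x\in X^\circ$ and $\hat x_i=0$. On them $g(x)=z+\Delta b(\hat x)$. By anonymity, the supremum of these values is $z+\beta(1-z)\ge r(z)$.

For $z>0$, the profiles $(z-\Delta)\mathbf 1+\Delta\hat x$ with irrational $\Delta\in(0,z]$ and $\hat x_i=1$ likewise give the infimum $(1-\alpha)z\le l(z)$. Unanimity covers the first inequality of (2) at $z=1$ and the second at $z=0$.

For the only-if direction, let $f$ be any NOM mechanism with $a\le f\le b$, and fix $i$. By (1), $f(x)\ge(1-\alpha)x^+$ for all $x$, and $f(x)\le\beta$ when $x^-=0$. Moreover, $f(z\mathbf 1+(1-z)\hat x)\ge z+(1-z)a(\hat x)$ for every $\hat x\in X^\circ$ with $\hat x_i=0$. Hence
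$$l_i(z)\ge(1-\alpha)z,\qquad r_i(0)\le\beta,\qquad r_i(z)\ge z+\beta'(1-z). \tag{4}$$

Define $z_0=0$ and $z_{j+1}=\frac12\big(\beta+(1-\alpha)z_j\big)$. These points lie in $A$ and converge to $s=\beta/(1+\alpha)$. We claim that $r_i(z_j)\le\beta$ for all $j$. This holds for $j=0$. Given the claim for $j$, apply NOM-W to an agent at $z_{j+1}$ who reports $z_j$:
$$r_i(z_{j+1})-z_{j+1}\le K_i(z_{j+1},z_j)\le\max\{z_{j+1}-(1-\alpha)z_j,\ \beta-z_{j+1}\}=\beta-z_{j+1}.$$
This proves the claim for $j+1$.

By (4), $z_j+\beta'(1-z_j)\le\beta$ for all $j$. In the limit, $\beta'(1-s)\le\beta-s$, which is the first inequality in (3). Reflecting the interval exchanges $(\alpha,\alpha')$ with $(\beta,\beta')$ and gives the second. ∎

**Corollary 6.** *Suppose $\mathrm{OWA}_u\le\mathrm{OWA}_w$. A NOM mechanism lies between them if and only if*
$$\max\{(1-u_1)(1+w_1-u_n),\ (1-w_n)(1+u_n-w_1)\}\le(1-u_n)(1-w_1).$$
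*For $n\ge3$ it can then be chosen anonymous, continuous and monotone.*

*Proof.* On $X^\circ$, an OWA is largest at $e$ and smallest at $e'$. So $\alpha=1-u_n$, $\alpha'=1-w_n$, $\beta=1-w_1$ and $\beta'=1-u_1$, and Theorem 5 applies. ∎

For $u=w$ the condition reduces to $w_1(1-w_1)\le0$ and $w_n(1-w_n)\le0$. This is the theorem of Yoshida et al.

An OWA that fails the condition can still be repaired. Define the *capped OWA* as the capping of $\mathrm{OWA}_w$ by $F_{1-w_n,1-w_1}$. Lemma 4(1), applied to the profiles where all others report $1$ or all report $0$, gives (2). So every capped OWA satisfies NOM.

**Example 1.** Let $n\ge3$ and $q=(\sqrt5-1)/2$, so that $q^2=1-q$. Choose any weights with $w_1=w_n=q^2$. The frame $F_{q,q}$ is
$$l(z)=\operatorname{med}(q^2z,\ z-q^3,\ q^2),\qquad r(z)=\operatorname{med}(q,\ z+q^3,\ q+q^2z).$$
Without the caps, an agent at $0.2$ moves her worst outcome from about $0.694$ to about $0.618$ by reporting $0$. With the caps, both reports have the worst outcome $q\approx0.618$.

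The OWA lies in $[x^-+q^2\Delta,\ x^+-q^2\Delta]$, and so does its capping, by Lemma 4 with $\alpha'=\beta'=q^2$. Every agent therefore has cost at most $q\Delta$. The optimal maximum cost is $\Delta/2$, so the mechanism has ratio $2q=\sqrt5-1$. It also satisfies IFS, since $q<2/3\le m$.

## 6 Optimal Approximation Ratios

Fix a symmetric norm and $\rho\ge1$. Let $[a_\rho(x),b_\rho(x)]$ be the set of $y\in[x^-,x^+]$ with $C(x,y)\le\rho\,\mathrm{OPT}(x)$. Then $(a_\rho,b_\rho)$ is a window. Put
$$p_\rho=\sup_{X^\circ}a_\rho,\qquad q_\rho=\sup_{X^\circ}b_\rho,\qquad h(y)=\frac{C(e,y)}{\mathrm{OPT}(e)}.$$

**Theorem 7.**

1. *For any symmetric norm, a NOM mechanism with ratio $\rho$ exists if and only if $p_\rho\le q_\rho^2$.*
2. *For the $L_k$ norm with $1<k\le\infty$, the smallest ratio of a NOM mechanism is*
$$\rho_{k,n}=\min_{q\in[0,1]}\max\{h(q),h(q^2)\}.$$
*For $n\ge3$ it is attained by an anonymous, continuous, PE mechanism.*
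3. *In particular, $\rho_{\infty,n}=\sqrt5-1$, and*
$$\rho_{2,n}=\sqrt{1+\frac{n^2}{n-1}\left(\frac{\sqrt{9-8/n}-3}2+\frac1n\right)^2}=1+\frac1{18n}+O(n^{-2}).$$

*Proof.* (1) By reflection, the window has $\alpha=\beta=q_\rho$ and $\alpha'=\beta'=p_\rho$. So (3) reads $p_\rho\le q_\rho^2$, and Theorem 5 gives the if direction.

For the only-if direction, there is nothing to prove when $q_\rho=1$. If $q_\rho<1$, then $x^-<a_\rho(x)\le b_\rho(x)<x^+$ whenever $\Delta>0$. By convexity, no point outside $[x^-,x^+]$ then has cost at most $\rho\,\mathrm{OPT}(x)$. The same holds when $\Delta=0$, since $\mathrm{OPT}(x)=0$. Every mechanism with ratio $\rho$ thus lies in the window, and Theorem 5 applies.

(2) We show that $q_\rho=b_\rho(e)$ and $p_\rho=a_\rho(e)$. For $k=\infty$ this is clear, as $C(x,y)=\max\{y,1-y\}$ for all $x\in X^\circ$.

Let $k<\infty$, $D(x,y)=\sum_j|x_j-y|^k$ and $H=\rho^k$. Let $y^\circ$ be the unique minimizer of $D(e,\cdot)$. For $y,y'\in A$, define
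$$\psi(\tau)=|\tau-y|^k-H|\tau-y'|^k,\qquad\text{so that}\qquad\sum_j\psi(x_j)=D(x,y)-HD(x,y').$$
With $\varphi(\tau)=\operatorname{sgn}(\tau)|\tau|^{k-1}$ and $\theta=H^{1/(k-1)}\ge1$, we have $\psi'(\tau)=k[\varphi(\tau-y)-\varphi(\theta(\tau-y'))]$. Since $\varphi$ is increasing, $\psi'(\tau)$ has the sign of
$$(y'-y)+(\theta-1)(y'-\tau). \tag{5}$$
This expression is nonincreasing in $\tau$, so $\psi$ attains its minimum over $A$ at an endpoint. Now fix $x\in X^\circ$.

*We have $b_\rho(x)\le b_\rho(e)$.* Suppose $y=b_\rho(x)>b_\rho(e)$, and take $y'=y^\circ$. Then $\psi(0)+(n-1)\psi(1)=D(e,y)-HD(e,y^\circ)>0$. Since $y^\circ<y\le1$, we have $\psi(1)<0<\psi(0)$, so $\psi(1)$ is the minimum of $\psi$ on $A$. One entry of $x$ is $0$, and hence
$$D(x,y)-HD(x,y^\circ)\ge\psi(0)+(n-1)\psi(1)>0.$$
This contradicts $C(x,y)\le\rho\,\mathrm{OPT}(x)$.

*We have $a_\rho(x)\le a_\rho(e)$.* Take $y=a_\rho(e)$, and let $y'$ minimize $D(x,\cdot)$. If $y'\le y$, then $a_\rho(x)\le y'\le y$. Otherwise (5) is positive on $[0,y']$, so $\psi$ attains its maximum over $A$ at some $\tau\in[y',1]$. Then
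$$D(x,y)-HD(x,y')\le\psi(0)+(n-1)\psi(\tau)=\tau^k\big[D(e,y/\tau)-HD(e,y'/\tau)\big].$$
Here $y\le y/\tau<y'/\tau\le1$. If $y/\tau\le y^\circ$, then $D(e,y/\tau)\le D(e,y)\le HD(e,y^\circ)\le HD(e,y'/\tau)$. If $y/\tau>y^\circ$, then $D(e,y/\tau)\le D(e,y'/\tau)$. In both cases the bracket is nonpositive, so $a_\rho(x)\le y$.

The criterion of part 1 is therefore $a_\rho(e)\le b_\rho(e)^2$. This holds exactly when some $q$ has both $q$ and $q^2$ in $[a_\rho(e),b_\rho(e)]=\{y\in A:h(y)\le\rho\}$. The formula follows.

The function $C$ is continuous, and $C(x,\cdot)$ is strictly monotone on each side of its unique minimizer. So $a_\rho$ and $b_\rho$ are continuous. We have $b_\rho(e)=q_\rho$ and, by reflection, $a_\rho(e')=1-q_\rho$. The last part of Theorem 5 thus applies when $n\ge3$.

(3) For $k=\infty$, $\max\{h(q),h(q^2)\}=2\max\{q,1-q^2\}$. This is smallest when $q^2+q=1$.

For $k=2$, $h(y)^2=1+n^2(y-m)^2/(n-1)$, so we minimize $\max\{q-m,\ m-q^2\}$. The minimum occurs when $q^2+q=2m$, that is, $q=(\sqrt{9-8/n}-1)/2$. Then $q-m=\frac1{3n}+O(n^{-2})$. ∎

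By comparison, a NOM OWA returns $0$ or $1$ at $e$. Its ratio is therefore $2$ for the maximum cost, and at least $\sqrt{n/(n-1)}\ge1+\frac1{2n}$ for $L_2$. The ratio $\sqrt5-1$ is also below the bound $3/2$ for randomized SP mechanisms [4]. Under NOM, randomization can add little.

**Proposition 8.** *A randomized mechanism that satisfies NOM for expected distances has ratio at least $4-2\sqrt2$ for the expected maximum cost.*

*Proof.* Write the ratio as $2q$. We may assume $\frac12\le q\le1$. The maximum cost at $y$ is $\frac\Delta2+|y-\frac{x^-+x^+}2|$. So the random outcome $Y$ satisfies $\mathbb E|Y-\frac{x^-+x^+}2|\le(q-\frac12)\Delta$.

An agent at $v=q/2$ who reports $0$ has expected cost at most $|v-x^+/2|+(q-\frac12)x^+$. This bound is convex in $x^+$ and equals $q/2$ at $x^+\in\{0,1\}$, so it is at most $q/2$. If she is truthful and all others report $1$, her expected cost is at least $(1-q)(1-v)$. NOM-W gives $(1-q)(1-q/2)\le q/2$, and so $q\ge2-\sqrt2$. ∎

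## 7 Proportionality-Based Fairness

First consider SP, using the standard argument of [4]. If $f$ satisfies SP and IFS, then $y=f(e)\le m$. An agent at $y$ can obtain $y$ by reporting $0$, so $f(y,1,\dots,1)=y$. This forces ratio $n-1$ for the social cost and $2$ for the maximum cost. No PE mechanism does worse on either objective.

To study NOM, we rewrite PF. A coalition $S$ requires $y\le\max_{j\in S}x_j+1-|S|/n$ and the mirror inequality. So PF says that $P^-(x)\le f(x)\le P^+(x)$, where
$$P^-(x)=\max_j\Big(x_{(j)}-\frac{j-1}n\Big),\qquad P^+(x)=\min_j\Big(x_{(j)}+\frac{n-j}n\Big).$$
The standard average satisfies PF [1]. Indeed, $\mathrm{SA}(x)\le(jx_{(j)}+n-j)/n$ for every $j$, and the lower bound is symmetric.

The next lemma collects two tools. For the social cost, its second part is folklore.

**Lemma 9.**

1. *Capping by a frame with $l(1)\le1/n$ and $r(0)\ge m$ preserves PF.*
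2. *SA has ratio $2m$ for every symmetric norm.*

*Proof.* (1) If capping lowers the outcome, the new outcome is still at most $P^+(x)$, and it equals $r(x^-)\ge\max\{x^-,m\}\ge P^-(x)$. Raising is symmetric.

(2) Let $d=x-y\mathbf 1$ for an optimal $y$, and let $\sigma$ shift the coordinates cyclically. Then $x-\mathrm{SA}(x)\mathbf 1=\frac1n\sum_{j=1}^{n-1}(d-\sigma^jd)$, whose norm is at most $2m\|d\|$. ∎

**Theorem 10.** *Let $n\ge3$. Every mechanism satisfying NOM and IFS has social cost ratio at least $3(n-1)/(n+1)$. This ratio is attained by an anonymous, continuous, monotone mechanism satisfying NOM and PF.*

*Proof.* For the upper bound, let $f$ be the capping of $g=\operatorname{med}(P^-,M,P^+)$ by
$$l(z)=\operatorname{med}\Big(0,\ z-\frac m2,\ \frac1n\Big),\qquad r(z)=\operatorname{med}\Big(m,\ z+\frac m2,\ 1\Big).$$
This is a frame with $s=m/2$ and $t=1-m/2$. We have
$$g(z,1,\dots,1)=\min\{z+m,1\}\ge r(z),\qquad g(z,0,\dots,0)=\max\{z-m,0\}\le l(z).$$
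By Lemmas 3 and 9, $f$ satisfies NOM and PF. It inherits the other three properties from $g$.

The median $M$ minimizes the social cost, and $g(x)$ lies between $M$ and $\mathrm{SA}(x)$. Whenever $f(x)$ lies between $M$ and $g(x)$, convexity and Lemma 9 bound its ratio by $2m\le3(n-1)/(n+1)$.

Otherwise, by symmetry, we may assume $f(x)=r(x^-)<M$. Put $\gamma=(n-1)/(n+1)$. Checking $z\in\{0,s,t,1\}$ shows that $r(z)\ge z+\gamma(1-z)$ for all $z$. Hence
$$M-f(x)\le(1-\gamma)(M-x^-)\le\frac2{n+1}\mathrm{OPT}(x).$$
Moving the facility from $M$ to $f(x)$ lowers the leftmost agent's cost by $M-f(x)$. It raises each other agent's cost by at most that amount. The ratio is thus at most $1+\frac{2(n-2)}{n+1}=\frac{3(n-1)}{n+1}$.

For the lower bound, IFS gives $r_1(0)\le m$, so $K_1(m/2,0)\le m/2$. NOM-W then gives $r_1(m/2)\le m$. At the profile $(m/2,1,\dots,1)$, the social cost is nonincreasing in the facility location. It is therefore at least $m/2+(n-1)/n=3m/2$. The optimum is $1-m/2$, and the quotient is $3(n-1)/(n+1)$. ∎

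If the objective is not known in advance, the capped standard average is a good choice.

**Theorem 11.** *Let $n\ge3$. The capped standard average satisfies NOM and PF, and it has ratio $3-3/n$ for every symmetric norm. For the maximum cost it has ratio $2-2/n$, which is optimal among all PF mechanisms.*

*Proof.* Call the mechanism $f$. It is a capped OWA with frame $F_{m,m}$, so it satisfies NOM, and Lemma 9 gives PF.

SA lies in $[x^+-m\Delta,\ x^-+m\Delta]$. If capping lowers it, then $f(x)\ge x^-+m^2\Delta$ by Lemma 4(2). If capping raises it, then $f(x)\le x^+-m^2\Delta$. Hence $|f(x)-\mathrm{SA}(x)|\le m\Delta/n$.

The costs at an optimal location sum to at least $\Delta$. Averaging the cyclic shifts of this cost vector gives $\mathrm{OPT}(x)\ge\frac\Delta n\|\mathbf 1\|$. By Lemma 9,
$$C(x,f(x))\le2m\,\mathrm{OPT}(x)+\frac{m\Delta}n\|\mathbf 1\|\le3m\,\mathrm{OPT}(x).$$

For $n\ge3$ we have $m^2\ge1/n$, so $f(x)$ stays in $[x^+-m\Delta,\ x^-+m\Delta]$. Its maximum cost is at most $m\Delta$, which gives ratio $2m$. Finally, $P^-(e)=P^+(e)=m$, so every PF mechanism has ratio at least $2m$ at $e$. ∎

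## 8 Discussions and Concluding Remarks

Among OWAs, NOM allows only extreme weights equal to zero or one. Theorem 5 shows that this is the zero-width case of a quadratic trade-off. For a reflection-symmetric window the trade-off is simply $\beta'\le\beta^2$.

The positive results depend on costs being distances. Yoshida et al. raised the question of general single-peaked preferences. The following analogue of the strong-veto theorem of [9] answers it for unanimous mechanisms that use only the peaks.

**Proposition 12.** *Suppose agents report peaks, but may have any continuous cost function that strictly decreases up to the peak and strictly increases after it. A unanimous mechanism satisfies NOM if and only if, for each $i$, there are $\lambda_i,\mu_i\in A$ with $l_i(z)=\min\{z,\lambda_i\}$ and $r_i(z)=\max\{z,\mu_i\}$ for all $z$.*

*Proof.* The worst-case cost of a report $z$ is the larger of the costs at $l_i(z)$ and $r_i(z)$.

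For the if direction, let $v$ be the peak. Either $r_i(v)=v$, where the cost is minimal, or $r_i(z)\ge\mu_i=r_i(v)>v$ for every $z$. The left end is symmetric, so no report improves the worst case.

For the only-if direction, let $\mu_i=\inf_zr_i(z)$. Unanimity gives $r_i(v)\ge\max\{v,\mu_i\}$. Suppose the inequality is strict, and choose $z$ with $r_i(z)<r_i(v)$. Take the cost $y-v$ to the right of $v$ and $\varepsilon(v-y)$ to the left. Truth-telling has worst-case cost at least $r_i(v)-v$. Reporting $z$ has at most $\max\{\varepsilon,r_i(z)-v\}$, which is smaller for small $\varepsilon$. This contradicts NOM. The claim for $l_i$ is symmetric. ∎

On this larger domain, no such mechanism has maximum cost ratio below $2$. If $\mu_1<1$, this follows from the profile $(\mu_1,1,\dots,1)$. If $\mu_1=1$, it follows from $r_1(0)=1$.

Several questions remain open. The general construction in Theorem 5 can be discontinuous, and we have not determined which windows contain a continuous NOM mechanism when its additional hypotheses fail, for example when $n=2$. The optimal randomized ratio for the maximum cost lies between $4-2\sqrt2$ and $\sqrt5-1$. It would also be interesting to find counterparts of (3) for trees and for higher dimensions.

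## References

[1] K. Yoshida, K. Kimura, T. Todo, M. Yokoo. Analyzing incentives and fairness in ordered weighted average for facility location games. *ECAI*, 2024.

[2] R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18, 1988.

[3] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.

[4] A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1, 2013.

[5] P. Troyan, T. Morrill. Obvious manipulations. *Journal of Economic Theory* 185, 2020.

[6] H. Aziz, A. Lam, B. E. Lee, T. Walsh. Strategyproof and proportionally fair facility location. arXiv:2111.01566.

[7] I. Feigenbaum, J. Sethuraman, C. Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. *Mathematics of Operations Research* 42, 2017.

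[8] H. Aziz, A. Lam. Obvious manipulability of voting rules. *ADT*, 2021.

[9] R. P. Arribillaga, A. G. Bonifacio. Obvious manipulations of tops-only voting rules. *Games and Economic Behavior* 143, 2024.

[10] R. P. Arribillaga, A. G. Bonifacio. Not obviously manipulable allotment rules. *Economic Theory* 80, 2025.

[11] R. P. Arribillaga, A. G. Bonifacio, F. Fioravanti. Obvious group manipulations in voting. arXiv:2611.26224.

[12] K. Ikeda. Worst-case strategy-proofness. arXiv:2606.22021.

[13] S. Barberà, B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 1990.

[14] Y. Gruszecki, E. Anshelevich. Strategic facility location with limited liars. arXiv:2604.16829.

[15] R. Freeman, D. M. Pennock, D. Peters, J. Wortman Vaughan. Truthful aggregation of budget proposals. *Journal of Economic Theory* 193, 2021.
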